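\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{parskip,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\F{\mathbb F}
\def\E{\mathbb E}\def\Prob{\mathbb P}
\def\Ent{\mathsf H}\def\MI{\mathsf I}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{\bfseries Reconstruction of Bipartite Networks\\ from Leading Singular Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Federated spectral methods leave a user--item network on its servers and deliver only a few singular vectors, in the expectation that a few directions cannot disclose the network. We show that they do, and we find the numerical precision at which this happens. Consider a sparse bipartite stochastic block model with $m$ items, $n\gg m\log m$ users and edge density of order $\theta$. Suppose that the $L$ leading singular triples are released with $b$ bits per entry. Users of expected degree $d_i$ undergo an all-or-nothing transition at $Lb=d_i\log_2(1/\theta)$. Above it, the complete item list of almost every such user can be recovered exactly, without knowledge of the model. Below it, no procedure identifies a positive fraction of their edges. The threshold is the entropy of a row, so the spectral embedding is an asymptotically optimal code for the network, even when $L=1$.

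The proof rests on a small-ball inequality, with the optimal exponent, for singular vectors of sparse Bernoulli matrices at exponentially small scales. For denser networks we prove that the Gram matrix has an irreducible characteristic polynomial. Any single singular triple then yields the entire network in polynomial time.
\end{abstract}

\section{Introduction}
Spectral embedding is a standard way to summarize a large network. Each node is represented by its coordinates in a few leading singular vectors of the adjacency matrix, and the coordinates are passed on to clustering, ranking or recommendation. Statistical theory describes the leading digits of these coordinates, which estimate the latent position of the node. The remaining digits are treated as noise.

When the network is spread over servers that may not pool their records, the embedding is computed by a federated protocol. The privacy of such protocols has mostly been studied through their intermediate messages. For example, \cite{hartebrodt} point out that enough iterates of subspace iteration disclose the covariance matrix, and \cite{spear} recover training batches from shared gradients. Intermediate messages can in principle be hidden by secure computation. The output cannot be hidden from the party for whom it is computed. What the output reveals is therefore a limit on the privacy of every protocol.

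\subsection{Leakage in Bipartite Networks}
Let $B\in\{0,1\}^{n\times m}$ record the interactions of $n$ users with $m$ items. \cite{wang} proposes the FLICKER and BiFLICKER algorithms, by which a center obtains the $L$ leading singular triples $(U,\Sigma,V)$ of $B$ from servers holding its rows. That paper argues informally that leakage is limited because $L\ll\min\{n,m\}$, so that only a few directions of $B$ are exposed, and it leaves a formal analysis open. We ask how much of $B$ these directions determine.

Row $x_i^\top$ of $B$ and row $u_i^\top$ of $U$ satisfy
\begin{equation}\label{eq:subset}
V^\top x_i=\Sigma u_i .
\end{equation}
These are $L$ equations in $m$ unknowns, but the unknowns are binary, so \eqref{eq:subset} is a subset-sum problem with weights $V$. Such problems are well understood when the weights are random and independent of the unknown vector. Lattice reduction solves them at high precision \citep{lo,frieze,zg}, and related models have all-or-nothing transitions \citep{rxz,nwz}. Here the weights are a deterministic function of the discrete matrix that we wish to recover, and they need not be generic. All biregular networks with given degrees, for instance, share a leading singular triple.

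Two other lines of work are close to our question. \cite{chan20} show that bounded-degree graphs have exact low-dimensional representations, which are constructed for that purpose, and \cite{chan21} study the inversion of DeepWalk embeddings. Neither result covers a fixed number of singular vectors. In random matrix theory, the least common denominator of \cite{rv} has been used to show that eigenvectors lack arithmetic structure \citep{ntv,luhvu,cjms}. A bound of that kind controls a sum of about $d$ random coordinates only down to probability $e^{-O(d)}$, whereas a row with $d$ ones has $m^{\Theta(d)}$ competitors. To our knowledge, no reconstruction guarantee from a bounded number of singular vectors was known for a block model.

\subsection{Our Contribution and Organization}
We determine what the leading singular triples reveal when users outnumber items. Our results are the following.
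\begin{itemize}
\item We prove that the right singular vectors of a sparse low-rank Bernoulli model satisfy systems of linear relations no more often, to first order in the exponent, than continuous random vectors do (Theorem~\ref{thm:ball}). The main new step is an induction over frequencies in which only a few items are resampled.
\item We establish a sharp all-or-nothing transition in the number of released bits (Theorem~\ref{thm:aon}). It holds for every fixed $L$ and for average degrees that diverge arbitrarily slowly.
\item For denser networks, we recover all of $B$ from one singular triple in polynomial time (Theorem~\ref{thm:poly}).
\end{itemize}

Section~\ref{sec:ball} introduces the model and the small-ball inequality. Section~\ref{sec:rec} gives the reconstruction algorithms and their guarantees. Section~\ref{sec:proof} proves Theorems~\ref{thm:ball} and~\ref{thm:aon}. Three preparatory lemmas and Theorem~\ref{thm:poly} are proved in the Supplementary Material.

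\section{Anti-Concentration of Singular Vectors}\label{sec:ball}
\subsection{Model and Notation}
Write $Q=\E B$. Limits are taken as $m\to\infty$, and $a\ll b$ means $a/b\to0$. The logarithm $\log$ has base two. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $|x|$ for the number of ones in a binary vector. A subscript set selects rows of a matrix.

\begin{assumption}[Connection probabilities]\label{a:model}
For a constant $\rho\in(0,1)$, fixed integers $1\le L\le r$ and a density parameter $\theta\le1/2$:
\begin{enumerate}
\item[(i)] the entries of $B$ are independent, and $\rho\theta\le Q_{ij}\le\theta$;
\item[(ii)] $\rank Q\le r$ and $\sigma_L(Q)\ge\rho\theta\sqrt{nm}$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Size and sparsity]\label{a:size}
For a fixed $\alpha>1$, we have $m\log m\ll n\le m^\alpha$ and $1\ll m\theta\ll\sqrt m/\log m$.
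\end{assumption}

Assumption~\ref{a:model} covers the bipartite block model of \cite{wang} when all block probabilities have the same order. It also allows bounded degree corrections, mixed memberships and repeated singular values. If items outnumber users, the results apply to $B^\top$. Put
\[
d=m\theta,\qquad D=n\theta,\qquad h=d\log(1/\theta),\qquad d_i=\sum_jQ_{ij},\qquad h_i=d_i\log(1/\theta).
\]
Thus $d$ and $D$ are the orders of the user and item degrees, and row $i$ has entropy $h_i+O(d)$. Assumption~\ref{a:size} implies
\begin{equation}\label{eq:scales}
d+\log n\ll h\ll\min\{D,\sqrt m\}.
\end{equation}
Let $U\in\R^{n\times L}$, $\Sigma\in\R^{L\times L}$ and $V\in\R^{m\times L}$ hold the $L$ leading singular triples of $B$, with signs and ties settled by any fixed rule. Constants $c,C$ depend only on $\rho,r,L,\alpha$, unless a further dependence is shown by a subscript.

\subsection{Singular Vectors at Exponentially Small Scales}
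Let $W=\sqrt m\,V$. For a matrix $Z\in\R^{p\times L}$ and a frequency $t\in\R^L$, define
\[
N_Z(t)=p^{-1/2}\dist(Zt,\Z^p).
\]
If $N_W(t)$ is small, the coordinates of $Wt$ are close to integers, and many subset sums nearly coincide. Our first result excludes this at all relevant frequencies.

\begin{proposition}[Absence of lattice structure]\label{prop:lattice}
Suppose Assumptions~\ref{a:model} and~\ref{a:size} hold, and fix $K\ge1$. There are a constant $c_*>0$ and a sequence $1\le T_0=2^{o(h)}$ such that, with probability tending to one,
\[
N_W(t)\ge c_*\qquad\text{whenever } T_0\le\|t\|\le2^{Kh}.
\]
\end{proposition}

This qualitative property yields a probability bound with the optimal exponent.

\begin{theorem}[Small-ball inequality]\label{thm:ball}
Suppose Assumptions~\ref{a:model} and~\ref{a:size} hold. Fix $K\ge1$ and $\beta\in(0,1)$, and let $k=k(m)$ be an integer with $\beta/\theta\le k\le m$. There is an event $\mathcal G$ with $\Prob(\mathcal G)\to1$ such that, for all large $m$,
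\[
\Prob\bigl(\mathcal G\cap\{\|FV-M\|_{\max}\le2^{-b}\}\,\big|\,B_I\bigr)\le2^{-kLb+\beta kh}
\]
for every $F\in\{0,\pm1\}^{k\times m}$ of rank $k$, every $M\in\R^{k\times L}$, every real $b\in[0,Kh]$ and every $I\subset[n]$ with $|I|\le m$.
\end{theorem}

Each of the $kL$ equations therefore costs essentially $b$ bits of probability. Taking $k=m$ and $F$ the identity shows that $V$, rounded to $b$ bits, has entropy $mLb-o(mh)$. This is the largest possible value, so the exponent $kLb$ cannot be improved.

\section{Network Reconstruction}\label{sec:rec}
\subsection{An All-or-Nothing Transition}
For a positive integer $b$, a \emph{$b$-bit release} is a triple $Y=(\hat U,\hat\Sigma,\hat V)$, with $\hat\Sigma$ diagonal, whose entries are multiples of $2^{-b}$ and lie within $2^{-b}$ of those of $(U,\Sigma,V)$. It may come from any deterministic or randomized protocol. Algorithm~\ref{alg:sparse} decodes each user separately and uses no information about $Q$.

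\begin{algorithm}[!ht]
\caption{Sparsest consistent row}\label{alg:sparse}
\begin{algorithmic}
\Require A $b$-bit release $(\hat U,\hat\Sigma,\hat V)$, where $\hat U$ has rows $\hat u_i^\top$.
\Ensure Estimates $\hat x_1,\ldots,\hat x_n$ of the rows of $B$.
\For{$i=1,\ldots,n$}
\State Let $\hat x_i$ minimize $|x|$ over $x\in\{0,1\}^m$ with $\|\hat V^\top x-\hat\Sigma\hat u_i\|_{\max}\le4n2^{-b}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[All or nothing]\label{thm:aon}
Suppose Assumptions~\ref{a:model} and~\ref{a:size} hold. Fix $\delta\in(0,1)$, let $Y$ be a $b$-bit release with $b=b(m)$ arbitrary, and set
\[
\mathcal L_-=\{i:h_i\le Lb-\delta h\},\qquad \mathcal L_+=\{i:h_i\ge Lb+\delta h\}.
\]
\begin{enumerate}
\item[(i)] With probability tending to one, Algorithm~\ref{alg:sparse} returns $\hat x_i=x_i$ for all but $o(n)$ of the users in $\mathcal L_-$.
\item[(ii)] Fix $\gamma\in(0,1]$. Let $\hat E\subset\mathcal L_+\times[m]$ be any list of at most $\theta^\gamma nm$ pairs computed from $Y$ and $Q$. The expected number of true edges in $\hat E$ is $o(nd)$.
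\end{enumerate}
\end{theorem}

The network has order $nd=\theta nm$ edges. Part (ii) thus says that even a list polynomially longer than the edge set captures a vanishing fraction of the edges. When the expected degrees are equal, the transition occurs at $b=h_1/L$. The release then has $(1+o(1))nh_1$ bits, which is asymptotically the entropy of $B$. No encoding that recovers almost all rows can be shorter by a constant factor.

\begin{remark}
Clustering needs far less precision than reconstruction. For $b\ge2\log n$, the Frobenius error of $\hat U$ and $\hat V$ is below $1/(n+m)$, which is the numerical error allowed in the consistency proof of \cite{wang}. Between $2\log n$ bits and the threshold, the clustering guarantees persist and the edges cannot be located. Part (ii) is not differential privacy, which also protects against an adversary who knows all other edges; see \cite{kz} for private community detection.
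\end{remark}

\begin{remark}
The threshold can lie within machine precision. The LastFM network in \cite{wang} has $8{,}632$ artists and $511$ users, and its analysis takes $L=7$. The listeners of an artist of median degree $20$ are described by $\log\binom{511}{20}\approx118$ bits, while seven double-precision numbers carry $371$ significant bits. This count is only an illustration. Our theorem is asymptotic, and we report no experiments.
\end{remark}

\subsection{Exact Reconstruction in Polynomial Time}
Algorithm~\ref{alg:sparse} is an exhaustive search, and its guarantee excepts $o(n)$ users. Both drawbacks disappear, at a higher precision, when item degrees exceed a large multiple of $m$. Algorithm~\ref{alg:lll} is the lattice method of \cite{lo}. The issue is again to justify it for weights that depend on $B$.

\begin{algorithm}[!ht]
\caption{Reconstruction from one singular triple}\label{alg:lll}
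\begin{algorithmic}
\Require A $b$-bit release $(\hat u,\hat\sigma,\hat v)$ of any one singular triple of $B$.
\Ensure Estimates $\hat x_1,\ldots,\hat x_n$ of the rows of $B$.
\For{$i=1,\ldots,n$}
\State Form the lattice $\{(y,\,y_0,\,2^b(\langle y,\hat v\rangle-y_0\hat\sigma\hat u_i)):y\in\Z^m,\ y_0\in\Z\}$.
\State Take the first vector of an LLL-reduced basis and set $\hat x_i=y/y_0$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact reconstruction]\label{thm:poly}
Suppose Assumption~\ref{a:model}(i) holds and $m\ge2$. For every $\varepsilon>0$ there is $C_\varepsilon\ge1$, depending only on $\varepsilon$ and $\rho$, with the following property. If $n\theta\ge C_\varepsilon m$ and $n\theta^2\ge C_\varepsilon\log m$, then with probability at least $1-\varepsilon$ the characteristic polynomial of $B^\top B$ is irreducible over $\mathbb Q$. On this event, Algorithm~\ref{alg:lll} returns $B$ exactly whenever $b\ge Cm^2\log n$, in time polynomial in $n$ and $b$.
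\end{theorem}

In this regime all eigenpairs of $B^\top B$ are, up to scaling, Galois conjugates of the first. Withholding the other $m-1$ directions therefore hides nothing.

\begin{remark}
Our results do not cover square networks. In the sparse regime we also leave open whether the $o(n)$ exceptional users can be removed, and whether the threshold can be reached in polynomial time.
\end{remark}

\section{Theoretical Guarantee}\label{sec:proof}
Assumptions~\ref{a:model} and~\ref{a:size} are in force throughout this section, and $m$ is large. Put $\nu=\max\{h/D,h^2/m\}^{1/4}$. By \eqref{eq:scales},
\begin{equation}\label{eq:nu}
m^{-1/4}\le\nu\to0,\qquad D\nu^2\gg h,\qquad m\nu^2\gg h^2.
\end{equation}
Write $e(y)=\exp(2\pi\mathrm iy)$. Since $|1-q+qe(y)|^2=1-4q(1-q)\sin^2\pi y$,
\begin{equation}\label{eq:bern}
|1-q+qe(y)|\le\exp\{-4q\dist(y,\Z)^2\},\qquad 0\le q\le1/2.
\end{equation}
The following three lemmas are proved in Section~\ref{sec:prep}.

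\begin{lemma}\label{lem:basic}
There is an event $\mathcal E$ with $\Prob(\mathcal E)\to1$ on which:
\begin{enumerate}
\item[(a)] $c_1Dd\le\sigma_l(B)^2\le C_1Dd$ for $l\le L$, and $\sigma_{r+1}(B)^2\le\|B-Q\|^2\le C_1D$;
\item[(b)] each column has at most $2D$ ones, $\sum_i|x_i|\ge\rho nd/2$, and $\sum_i|x_i|^2\le C_1nd^2$;
\item[(c)] $N_W(t)\ge\|t\|/2$ whenever $\|t\|\le c_0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sample}
Fix $K\ge1$, and let $p\le m$ satisfy $\liminf ph/m>0$. There is a deterministic set $J\subset[m]$ of size $p$ such that, with probability tending to one, $N_{W_J}(s)\ge\nu/4$ for all $s$ with $\|s\|\le2^{Kh}$ and $N_W(s)\ge\nu$.
\end{lemma}

\begin{lemma}\label{lem:spread}
Fix $\gamma>0$. With probability tending to one, the following holds for all $\tau>0$ and $g\in\R^m$. If at least $\gamma/\theta$ entries of $g$ have absolute value at least $2\tau$, then so many rows satisfy $|\langle x_i,g\rangle|\ge\tau$ that their number is at least $c_\gamma n$.
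\end{lemma}

\subsection{Resampling a Few Items}
We first show that, once a few real parameters are fixed, most of $W$ is an affine function of a few columns of $B$. Fix $J\subset[m]$ of size $p\ge1$. Let $B_2$ consist of the columns in $J$, and let $B_1$ consist of the other columns. Let $P$ project onto the orthogonal complement of the $r$ leading right singular vectors of $B_1$.

We condition on a value of $B_1$ with $\sigma_{r+1}(B_1)^2\le C_1D$, as holds on $\mathcal E$. For $\mu\in[c_1Dd,C_1Dd]$, define the symmetric matrix $R(\mu)=(\mu-B_1^\top B_1P)^{-1}P$. Because $d\to\infty$,
\begin{equation}\label{eq:res}
\|Py\|\le\mu\|R(\mu)y\|\le2\|Py\|,\qquad \|B_1R(\mu)\|\le C/(d\sqrt D).
\end{equation}
Let $\Omega$ be the set of parameters $\omega=(\mu_1,\ldots,\mu_L,z_1,\ldots,z_L,Z)$ such that
\[
\mu_l\in[c_1Dd,C_1Dd],\qquad z_l\in\ker P,\quad\|z_l\|\le\sqrt m,\qquad Z\in[-\sqrt m,\sqrt m]^{J\times L}.
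\]
It depends on $B_1$ only. Let $X(\omega)\in\R^{J^c\times L}$ have columns
\[
X_l(\omega)=z_l+R(\mu_l)B_1^\top B_2Z_{\cdot l}.
\]

\begin{lemma}\label{lem:resample}
\begin{enumerate}
\item[(a)] On $\mathcal E$, we have $W_{J^c}=X(\omega)$ for some $\omega\in\Omega$ with $Z=W_J$.
\item[(b)] The set $\Omega$ lies in a ball of radius $n^C$ in a space of dimension at most $Cp$. For every binary $B_2$, the map $X$ is $n^C$-Lipschitz on $\Omega$.
\item[(c)] Fix $\omega\in\Omega$, $I\subset[n]$ and $a_1,\ldots,a_L\in\R^{J^c}$. Define $s_i\in\R^L$ by $s_{il}=(B_1R(\mu_l)a_l)_i$. Then
\[
\Bigl|\E\Bigl[e\Bigl(\sum_l\langle a_l,X_l(\omega)\rangle\Bigr)\,\Big|\,B_1,B_I\Bigr]\Bigr|
\le\exp\Bigl\{-4\rho\theta p\sum_{i\notin I}N_Z(s_i)^2\Bigr\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Split column $l$ of $W$ into $w'$ on $J^c$ and $w''$ on $J$, and set $\mu_l=\sigma_l(B)^2$. The eigenvalue equation gives $(\mu_l-B_1^\top B_1)w'=B_1^\top B_2w''$. Multiplying by $R(\mu_l)$ gives $Pw'=R(\mu_l)B_1^\top B_2w''$, so (a) holds with $z_l=w'-Pw'$. For (b), the dimension is $L(1+r+p)$, and every factor in $X_l$ has norm and derivative at most $n^C$. In (c), the phase equals a constant plus $\sum_{i}\sum_{j\in J}B_{ij}(Zs_i)_j$. Independence and \eqref{eq:bern} give the bound.
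\end{proof}

\subsection{Induction over Frequencies}
Put $\kappa=D\sqrt d$. The next lemma turns a weak bound near frequency $\|t\|/\kappa$ into a constant bound at frequency $\|t\|$. Its conclusion is stronger than its hypothesis, so it can be iterated without accumulating losses.

\begin{lemma}\label{lem:step}
Fix $K\ge1$. There are constants $c_*>0$ and $A\ge1$ such that, with probability tending to one, the following holds for every $t$ with $\|t\|\le2^{Kh}$. If $N_W(s)\ge\nu$ throughout the annulus
\[
\mathcal A(t)=\{s:\|t\|/(A\kappa)\le\|s\|\le A\|t\|/\kappa\},
\]
then $N_W(t)\ge c_*$.
\end{lemma}

\begin{proof}
Let $p=\lfloor\gamma m/h\rfloor$, where the small constant $\gamma$ is chosen last, and take $J$ from Lemma~\ref{lem:sample}. No other constant in this proof depends on $\gamma$.

{\bf Step 1: The rows of $B_1$.} Denote these rows by $x_i'$. On $\mathcal E$,
\[
\sum_i\|Px_i'\|^2=\|B_1\|_F^2-\sum_{l\le r}\sigma_l(B_1)^2\ge\rho nd/2-2Dp-rC_1Dd\ge\rho nd/4,
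\]
because $Dm=nd$ and $p+d\ll m$. Also $\sum_i\|Px_i'\|^4\le C_1nd^2$. H\"older's inequality, in the form $\sum y_i\ge(\sum y_i^2)^{3/2}(\sum y_i^4)^{-1/2}$ for $y_i\ge0$, gives
\begin{equation}\label{eq:rows}
\sum_i\|Px_i'\|\ge cn\sqrt d .
\end{equation}
We condition on any $B_1$ that satisfies \eqref{eq:rows} and $\sigma_{r+1}(B_1)^2\le C_1D$.

{\bf Step 2: Random test vectors.} Fix $t$ and $\omega$. Let $a\in\R^{J^c}$ be independent of $B$, with independent entries equal to $0,1,-1$ with probabilities $3/4,1/8,1/8$. Put $f_l=Dd\,B_1R(\mu_l)a\in\R^n$. By \eqref{eq:res}, every value of $a$ satisfies
\begin{equation}\label{eq:l2}
\sum_l\|f_l\|^2\le CDm=Cnd .
\end{equation}
Choose $l_0$ with $|t_{l_0}|\ge\|t\|/\sqrt L$. Comparing second and fourth moments gives $\E|\langle y,a\rangle|\ge c\|y\|$ for every $y$. Hence \eqref{eq:res} and \eqref{eq:rows} give $\E\|f_{l_0}\|_1\ge2c_2n\sqrt d$ for some $c_2>0$.

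Talagrand's inequality \citep[Theorem 5.2.16]{vershynin} states that a convex $\Lambda$-Lipschitz function of independent $[-1,1]$-valued variables deviates from its mean by more than $u$ with probability at most $2e^{-cu^2/\Lambda^2}$. The function $a\mapsto\|f_{l_0}\|_1$ is convex and $C\sqrt{nD}$-Lipschitz, and $(n\sqrt d)^2/(nD)=m$. Therefore $\|f_{l_0}\|_1\ge c_2n\sqrt d$ except with probability $2e^{-cm}$.

In that case, \eqref{eq:l2} and the Cauchy--Schwarz inequality give at least $2c_3n$ indices with $|f_{l_0i}|\ge c_2\sqrt d/2$. By \eqref{eq:l2} again, at most $c_3n$ indices have $\sum_lf_{li}^2>Cd/c_3$. With $a_l=t_la$, the vectors in Lemma~\ref{lem:resample}(c) have entries $s_{il}=t_lf_{li}/(Dd)$. So at least $c_3n$ of them lie in $\mathcal A(t)$, for a suitable constant $A$.

{\bf Step 3: One parameter value.} Call $(t,\omega)$ admissible if $\|t\|\le2^{Kh}$ and $N_Z\ge\nu/4$ on $\mathcal A(t)$. For every $y\in\R^{J^c}$,
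\[
\E_a\,e(\langle a,y\rangle)=\prod_j\bigl(1-\tfrac12\sin^2\pi y_j\bigr)\ge\exp\{-10\dist(y,\Z^{J^c})^2\}.
\]
Take $y=X(\omega)t$ for an admissible pair, and average over $B_2$. Step 2 and Lemma~\ref{lem:resample}(c), with $I=\emptyset$, give
\[
\E_{B_2}\exp\{-10\dist(X(\omega)t,\Z^{J^c})^2\}\le2e^{-cm}+e^{-cDp\nu^2}\le3e^{-c_4m},
\]
since $Dp\nu^2\gg m$ by \eqref{eq:nu}. By Markov's inequality,
\begin{equation}\label{eq:one}
\Prob_{B_2}\bigl\{\dist(X(\omega)t,\Z^{J^c})^2\le c_4m/20\bigr\}\le3e^{-c_4m/2}.
\end{equation}

{\bf Step 4: All parameter values.} By Lemma~\ref{lem:resample}(b) and \eqref{eq:scales}, there is a net of at most $2^{C_Kph}$ admissible pairs, depending only on $B_1$, such that moving from any admissible pair to the net changes $X(\omega)t$ by at most one in norm. Choose $\gamma$ so that $2^{C_Kph}\le e^{c_4m/4}$. A union bound in \eqref{eq:one} shows that, with probability tending to one, every admissible pair satisfies
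\[
\dist(X(\omega)t,\Z^{J^c})\ge\sqrt{c_4m/20}-1\ge c_*\sqrt m .
\]
Now let $t$ satisfy the hypothesis of the lemma, and take $\omega$ from Lemma~\ref{lem:resample}(a). On the event of Lemma~\ref{lem:sample}, this pair is admissible. Since $X(\omega)t$ is a subvector of $Wt$, we obtain $N_W(t)\ge c_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lattice}]
Work on $\mathcal E$ and on the event of Lemma~\ref{lem:step}, applied with $2K$. Call an interval \emph{weak} if $N_W(t)\ge\nu$ whenever $\|t\|$ lies in it, and \emph{strong} if $N_W(t)\ge c_*$ there. Define
\[
\xi_0=2\nu,\qquad\zeta_0=c_0,\qquad \xi_{j+1}=(2A\nu/c_*)\kappa\xi_j,\qquad\zeta_{j+1}=\kappa\zeta_j/A .
\]
Since $\nu\to0$, we have $\zeta_j/\xi_j\ge\nu^{-(j+1)/2}$ for all $j$. The interval $[\xi_0,\zeta_0]$ is weak by Lemma~\ref{lem:basic}(c).

Suppose that $[\xi_j,\zeta_j]$ is weak and $\zeta_j\le2^{Kh}$. Put $y=A\kappa\xi_j$. By Lemma~\ref{lem:step}, the interval $[y,\zeta_{j+1}]$ is strong, and it contains $[y,2y]$. If $\xi_{j+1}\le\|t\|\le y$, the integer $q=\lceil y/\|t\|\rceil$ satisfies $q\le c_*/\nu$ and $\|qt\|\in[y,2y]$. Therefore $N_W(t)\ge N_W(qt)/q\ge\nu$. Thus $[\xi_{j+1},\zeta_{j+1}]$ is weak, and the induction continues until $\zeta_j$ exceeds $2^{Kh}$.

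For $j\ge j_0=\lceil2\log(A\kappa)/\log(1/\nu)\rceil$ we have $A\kappa\xi_j\le\zeta_j$, so the strong interval found at step $j$ contains $[\zeta_j,\zeta_{j+1}]$. Hence $[T_0,2^{Kh}]$ is strong for $T_0=\zeta_{j_0}$.

It remains to bound $T_0$. The quantity $4\log(1/\nu)$ equals $\log(D/h)$ or $\log(m/h^2)$, and $D\le m^\alpha$. In either case $\log D\le C\{\log h+\log(1/\nu)\}$. Since $\kappa\le D^{3/2}$,
\[
\log T_0\le C\Bigl(\log D+\frac{\log^2D}{\log(1/\nu)}\Bigr)\le C(\log m+\log^2h)=o(h).\qedhere
\]
\end{proof}

\subsection{The Small-Ball Inequality}
\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Let $p=\lfloor\gamma k\rfloor$, where $\gamma\in(0,1/2)$ is a small constant chosen last. Then $p\ge\gamma\beta/(2\theta)$, so Lemma~\ref{lem:sample} applies. Take $J$ from that lemma, with $K+1$ in place of $K$. Let $\mathcal G$ be the intersection of $\mathcal E$ with the following two events:
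\begin{enumerate}
\item[(G1)] $N_{W_J}(s)\ge\nu/4$ whenever $T_0\le\|s\|\le2^{(K+1)h}$;
\item[(G2)] if $g\in\R^{J^c}$ has at least $p$ entries of absolute value at least $2T_0$, then $B_1g$ has at least $c'n$ entries of absolute value at least $T_0$.
\end{enumerate}
Here $c'>0$ depends on $\gamma$ and $\beta$. Proposition~\ref{prop:lattice} and Lemmas~\ref{lem:sample} and~\ref{lem:spread} give $\Prob(\mathcal G)\to1$. We condition on $B_I$ and $B_1$. We may assume that $B_1$ satisfies (G2) and $\sigma_{r+1}(B_1)^2\le C_1D$, since otherwise $\mathcal G$ fails.

{\bf Step 1: Reduction to a fixed parameter.} Deleting the columns in $J$ leaves $F$ with rank at least $k_1=k-p$. Keep $k_1$ rows that remain independent. Call their two column blocks $F_1$ (on $J^c$) and $F_2$ (on $J$), and let $M_1$ be the corresponding rows of $M$.

The parameters $\omega\in\Omega$ whose matrix $Z$ satisfies the bound in (G1) contain a $2^{-(K+1)h}$-net of size at most $2^{C_Kph}$. By Lemma~\ref{lem:resample}(a,b), the event in the theorem implies that some net point satisfies
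\begin{equation}\label{eq:fixed}
\|F_1X(\omega)+F_2Z-\sqrt m\,M_1\|_{\max}\le\epsilon:=2\sqrt m\,2^{-b}.
\end{equation}

{\bf Step 2: Smoothing.} Fix a net point. Let $\eta\in\R^{k_1\times L}$ have independent entries, each the sum of two independent uniform variables on $[-1/(8\epsilon),1/(8\epsilon)]$. Each entry has density at most $4\epsilon$ and absolute value at most $2^b$. Moreover, $\E\,e(\eta_{11}y)$ is nonnegative for all $y$, and it is at least $1/2$ when $|y|\le\epsilon$. Hence \eqref{eq:fixed} has conditional probability at most
\[
2^{k_1L}\,\E_\eta|\phi(\eta)|,\qquad \phi(\eta)=\E\Bigl[e\Bigl(\sum_l\langle a_l,X_l(\omega)\rangle\Bigr)\,\Big|\,B_1,B_I\Bigr],\qquad a_l=F_1^\top\eta_{\cdot l}.
\]
We have $\|a_l\|\le n^C2^b$, so the vectors in Lemma~\ref{lem:resample}(c) satisfy $\|s_i\|\le2^{(K+1)h}$.

Suppose that for some $l$ the vector $R(\mu_l)a_l$ has at least $p$ entries of absolute value at least $2T_0$. By (G2), at least $c'n-m\ge c'n/2$ indices $i\notin I$ then have $\|s_i\|\ge T_0$. Lemma~\ref{lem:resample}(c) and \eqref{eq:nu} give
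\[
|\phi(\eta)|\le\exp(-c'\rho Dp\nu^2/8)\le2^{-kLKh}\le2^{-kLb}.
\]

{\bf Step 3: The remaining values of $\eta$.} Otherwise, every $R(\mu_l)a_l$ is within $2T_0\sqrt m$ of a vector supported on $p$ coordinates. We have
\[
a_l=(a_l-Pa_l)+(\mu_l-B_1^\top B_1)R(\mu_l)a_l .
\]
So $a_l$ is within $n^CT_0$ of one of $\binom mp$ subspaces of dimension at most $p+r$, and these subspaces do not depend on $\eta$. Thus $a_l$ lies in one of at most $m^p(n^C2^b)^{p+r}$ fixed balls of radius $n^CT_0$.

The integer matrix $F_1$ has a $k_1\times k_1$ minor of absolute value at least one. The corresponding $k_1$ coordinates of $a_l$ therefore have joint density at most $(4\epsilon)^{k_1}$, and each ball has probability at most $(n^CT_02^{-b})^{k_1}$. The columns of $\eta$ are independent, so the case considered in this step has probability at most
\[
\bigl\{m^p(n^C2^b)^{p+r}(n^CT_02^{-b})^{k-p}\bigr\}^L\le2^{-kLb+C_Kph+o(kh)}.
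\]
Adding the two cases and summing over the net gives a bound of the same form. The constant $C_K$ does not depend on $\gamma$, and we choose $\gamma$ with $C_K\gamma\le\beta/2$.
\end{proof}

\subsection{Recovery above the Threshold}
We prove a version of Theorem~\ref{thm:aon}(i) in which only the columns in a set $S$ are unknown, because part (ii) needs it. Put $h_i(S)=\log(1/\theta)\sum_{j\in S}Q_{ij}$.

\begin{proposition}\label{prop:decode}
Fix $\delta\in(0,1)$, and let $S\subset[m]$ and $b>0$ be deterministic. Call user $i$ \emph{ambiguous} if $h_i(S)\le Lb-\delta h$ and some binary $x\ne x_i$, equal to $x_i$ outside $S$, satisfies
\begin{equation}\label{eq:witness}
|x|\le|x_i|,\qquad\|V^\top(x-x_i)\|_{\max}\le9n2^{-b}.
\end{equation}
With probability tending to one, there are $o(n)$ ambiguous users.
\end{proposition}

\begin{proof}
If $Lb>2h$, lowering $b$ to $2h/L$ only adds ambiguous users. If $Lb<\delta h$, there are none. So assume $\delta h\le Lb\le2h$, and put $w=(Lb-\delta h/2)/\log(1/\theta)$, which lies in $[\delta d/2,2d]$.

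By Chebyshev's inequality, a user with $h_i(S)\le Lb-\delta h$ has more than $w$ edges in $S$ with probability at most $4/(\delta^2d)$. We discard these users, of whom there are $o(n)$ with probability tending to one. For each remaining ambiguous user, choose one witness $x$ in \eqref{eq:witness}. Its restriction to $S$ has at most $w$ ones, and the number of such restrictions is at most
\[
(em/w)^w=2^{Lb-\delta h/2}(ed/w)^w\le2^{Lb-\delta h/2}e^d\le2^{Lb-\delta h/3}.
\]
Let $\Delta\in\{0,\pm1\}^{n\times m}$ have rows $x-x_i$ for these users and zero rows elsewhere.

{\bf Step 1: $\Delta$ has low rank.} Fix $\beta\in(0,\delta/4)$ and put $k=\lceil\beta/\theta\rceil$. If $\rank\Delta\ge k$, then $k$ of its rows form a matrix $F$ of rank $k$ with $\|FV\|_{\max}\le9n2^{-b}$. There are at most $n^k$ choices for the set $I$ of these users, and at most $2^{k(Lb-\delta h/3)}$ choices for their witnesses on $S$. Given $B_I$, each choice determines $F$. Apply Theorem~\ref{thm:ball} with $K=2$, $M=0$ and $b-\log(9n)$ in place of $b$. This gives
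\[
\Prob(\rank\Delta\ge k)\le\Prob(\mathcal G^c)+n^k(9n)^{kL}2^{-(\delta/3-\beta)kh}\to0 .
\]

{\bf Step 2: Low rank forces few errors.} The entries $-1$ of $\Delta$ lie on edges, and the entries $+1$ lie on non-edges. By \eqref{eq:witness}, at least half of the nonzero entries equal $-1$. Hence $-\langle\Delta,B\rangle\ge\|\Delta\|_F^2/2$, while $|\langle\Delta,Q\rangle|\le\theta\|\Delta\|_F^2$. If $\mathcal E$ holds and $\rank\Delta<k$, then
\[
\tfrac14\|\Delta\|_F^2\le|\langle\Delta,B-Q\rangle|\le\sqrt k\,\|\Delta\|_F\,\|B-Q\|\le C\sqrt{kD}\,\|\Delta\|_F .
\]
So $\Delta$ has at most $\|\Delta\|_F^2\le CkD\le C\beta n$ nonzero rows. Since $\beta$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aon}(i)]
By \eqref{eq:subset} and $\sigma_1(B)\le n$,
\[
\|\hat V^\top x_i-\hat\Sigma\hat u_i\|_{\max}\le(m+n+2)2^{-b}\le4n2^{-b}.
\]
The true row is therefore feasible in Algorithm~\ref{alg:sparse}. Hence $|\hat x_i|\le|x_i|$ and $\|V^\top(\hat x_i-x_i)\|_{\max}\le(8n+m)2^{-b}$. Every user in $\mathcal L_-$ with $\hat x_i\ne x_i$ is thus ambiguous for $S=[m]$.
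\end{proof}

\subsection{Impossibility below the Threshold}
Recovery at the entropy threshold leaves no information to spare, and this forces the opposite behavior below it. \cite{nwz} use the same principle for noiseless channels with independent measurements. We write $\Ent$ for entropy and $\MI$ for mutual information, both in bits.

\begin{proof}[Proof of Theorem~\ref{thm:aon}(ii)]
We may assume that $\mathcal L_+$ is nonempty, so $Lb\le h$. Partition the columns into $\lceil2/\delta\rceil$ blocks of size at most $\delta m$. Fix one block $T$ and let $S=T^c$. Then $h_i(S)\ge Lb$ for $i\in\mathcal L_+$.

Fix $\varepsilon\in(0,1)$. Split $\mathcal L_+$ into at most $2/\varepsilon$ classes, on each of which $h_i(S)$ varies by at most $\varepsilon h$. Fix one class $I$ and set
\[
b'=\Bigl\lceil\bigl(\max_{i\in I}h_i(S)+\varepsilon h\bigr)/L\Bigr\rceil\ge b .
\]
Let $Y'$ be the $b'$-bit release obtained by rounding down. Write $O=B_{I^c}$ for the other rows.

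{\bf Step 1: Upper bounds on entropy.} We claim that
\begin{equation}\label{eq:upper}
\Ent(Y\mid O)\le|I|Lb+o(nh),\qquad \Ent(Y'\mid Y,O)\le|I|L(b'-b)+o(nh).
\end{equation}
In either release, $(\hat\Sigma,\hat V)$ takes $O(mh)$ bits. An entry of $\hat U_I$ takes $b+O(1)$ bits in $Y$, and $b'-b+O(1)$ further bits in $Y'$. For $i\notin I$ we have $u_i=\Sigma^{-1}V^\top x_i$. On $\mathcal E$, where $\sigma_L(B)\ge1$, the row $x_i$ and the pair $(\hat\Sigma,\hat V)$ therefore leave at most $n^C$ possible values for $\hat u_i$ in the same release. The complement of $\mathcal E$ contributes at most $1+\Prob(\mathcal E^c)O(nh)$. Since $mh+n\log n\ll nh$, the claim follows.

{\bf Step 2: A lower bound on entropy.} Given $Y'$ and $B_{I\times T}$, run Algorithm~\ref{alg:sparse} for $i\in I$ over the vectors that agree with $x_i$ on $T$. By Proposition~\ref{prop:decode}, with $(\varepsilon,b')$ in place of $(\delta,b)$, the expected number of wrong rows is $o(n)$. A wrong row has at most $2|x_i|$ wrong entries, and $\E\sum_i|x_i|^2\le2nd^2$. By the Cauchy--Schwarz inequality, the expected number of wrong entries is $o(nd)=o(\theta nm)$.

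By concavity of the binary entropy, the pattern of errors has entropy $o(nh)$. Hence $\Ent(B_{I\times S}\mid Y',B_{I\times T})=o(nh)$. The entries of $B$ are independent, and $\Ent(B_{ij})\ge Q_{ij}\log(1/\theta)$. Consequently,
\[
\Ent(Y'\mid O,B_{I\times T})\ge\Ent(B_{I\times S})-o(nh)\ge|I|(Lb'-2\varepsilon h)-o(nh).
\]
Subtracting the second bound in \eqref{eq:upper} gives
\begin{equation}\label{eq:lower}
\Ent(Y\mid O,B_{I\times T})\ge|I|(Lb-2\varepsilon h)-o(nh).
\end{equation}

{\bf Step 3: Individual edges.} Independence, \eqref{eq:upper} and \eqref{eq:lower} yield
\[
\sum_{i\in I}\sum_{j\in T}\MI(B_{ij};Y)\le\MI(B_{I\times T};Y\mid O)\le2\varepsilon|I|h+o(nh).
\]
Sum over the boundedly many classes and blocks, and then let $\varepsilon\to0$. We obtain
\[
\sum_{i\in\mathcal L_+}\sum_j\MI(B_{ij};Y)=o(nh).
\]
Now put $f_{ij}=\gamma\ln(1/\theta)B_{ij}\mathbf 1\{(i,j)\in\hat E\}$. The variational formula for relative entropy, applied to the joint law of $(B_{ij},Y)$ and the product of its marginals, gives
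\[
\E f_{ij}\le(\ln2)\,\MI(B_{ij};Y)+\ln\bigl(1+\theta^{1-\gamma}\Prob\{(i,j)\in\hat E\}\bigr).
\]
Since $|\hat E|\le\theta^\gamma nm$, the right sides sum over $\mathcal L_+\times[m]$ to at most $o(nh)+nd$. Dividing by $\gamma\ln(1/\theta)$ shows that $\hat E$ contains $o(nd)$ true edges in expectation.
\end{proof}

\clearpage
\section*{Supplementary Material}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
Section~\ref{sec:prep} proves Lemmas~\ref{lem:basic}--\ref{lem:spread}, and Section~\ref{sec:exact} proves Theorem~\ref{thm:poly}.

\section{Preparation}\label{sec:prep}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Corollary 3.12 and Remark 3.13 of \cite{bvh}, applied to the symmetric dilation of $B-Q$, give
\[
\|B-Q\|\le C\bigl\{\sqrt{(n+m)\theta}+\sqrt{\log(n+m)}\bigr\}\le C\sqrt D
\]
with probability tending to one. Also $\rho\sqrt{Dd}\le\sigma_L(Q)\le\sigma_1(Q)\le\sqrt{Dd}$ and $\sigma_{r+1}(Q)=0$. Weyl's inequality proves (a). In (b), the first two claims follow from Chernoff's inequality, since $D\gg\log m$. The third follows from Chebyshev's inequality, since $\E|x_i|^2\le2d^2$ and $\E|x_i|^4\le Cd^4$.

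For (c), write $Wt=f+g$ with $f=\sqrt m\,Q^\top U\Sigma^{-1}t$ and $g=\sqrt m\,(B-Q)^\top U\Sigma^{-1}t$. The columns of $Q$ have norm at most $\theta\sqrt n$, so (a) gives $\|f\|_{\max}\le C\|t\|$ and $\|g\|\le C\sqrt{m/d}\,\|t\|$. If $C\|t\|\le1/2$, then
\[
\dist(Wt,\Z^m)\ge\|f\|-\|g\|\ge\sqrt m\,\|t\|-2\|g\|\ge\sqrt m\,\|t\|/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
First let $J$ be a uniform $p$-subset independent of $B$. The rows of $W$ have norm at most $\sqrt m$, so $N_W$ and $N_{W_J}$ are $\sqrt m$-Lipschitz. Take a $(1/m)$-net of the ball $\|s\|\le2^{Kh}$ with at most $2^{C_Kh}$ points.

Condition on $B$, and let $s$ be a net point with $N_W(s)\ge\nu/2$. Then $pN_{W_J}(s)^2$ is a sum of $p$ numbers in $[0,1]$ sampled without replacement, and its mean is at least $p\nu^2/4$. Chernoff's bound remains valid for such sums \citep{hoeffding}. It gives $N_{W_J}(s)^2\ge\nu^2/8$ except with probability $e^{-p\nu^2/32}$. By \eqref{eq:nu} we have $p\nu^2\gg h$, so a union bound covers the net. Passing to arbitrary $s$ changes both functions by at most $m^{-1/2}=o(\nu)$. The conclusion therefore holds with probability tending to one over $(B,J)$, and hence for some fixed $J$.
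\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
We may assume $\gamma\le1/4$. Fix $g$ and $\tau$. Choose a set $T$ of $\lceil\gamma/\theta\rceil$ coordinates with $|g_j|\ge2\tau$, so that $\theta|T|\le1/2$. Row $i$ has no edge in $T$ with probability at least $1/2$, and exactly one with probability at least $\rho\gamma/2$. Condition on $y=\sum_{j\notin T}B_{ij}g_j$. If $|y|\ge\tau$, the first event gives $|\langle x_i,g\rangle|\ge\tau$; otherwise the second does. The expected number of such rows is therefore at least $\rho\gamma n/2$.

Each set $\{x:|\langle x,g\rangle|\ge\tau\}$ is a union of two half-spaces. These sets cut at most $(n+1)^{2m+2}$ subsets out of any $n$ points. By symmetrization and the maximal inequality for Rademacher sums, the largest deviation of the count from its mean, over all $(g,\tau)$, has expectation at most $C\sqrt{nm\log n}=o(n)$. The lemma follows with $c_\gamma=\rho\gamma/4$.
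\end{proof}

\section{Exact Reconstruction}\label{sec:exact}
Irreducibility is proved by reduction modulo several primes. This method is due to \cite{bsk} for random polynomials and to \cite{eberhard} for matrices with independent entries. For symmetric sign matrices, \cite{fjss} obtain irreducibility under the extended Riemann hypothesis. We need no such hypothesis, because the Gram matrix is nearly uniform modulo a fixed integer. The orbit count in Step 2 is classical; compare \cite{bg}.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\Gamma=B^\top B$, and let $\chi$ be its characteristic polynomial.

{\bf Step 1: Equidistribution.} Fix an odd squarefree $q>1$. In this step, $c$ may depend on $q$. We expose the columns of $B$ in order and consider $G_j=(\Gamma_{1j},\ldots,\Gamma_{jj})$ modulo $q$. Since $\Gamma_{jj}=\sum_iB_{ij}$, every $a\in(\Z/q\Z)^j$ satisfies
\[
\langle a,G_j\rangle=\sum_iB_{ij}w_i,\qquad w_i=a_j+\sum_{j'<j}a_{j'}B_{ij'} .
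\]
Given the earlier columns, \eqref{eq:bern} bounds the Fourier coefficient of $G_j$ at $a$ by
\begin{equation}\label{eq:coef}
\exp\bigl(-c\theta\,\#\{i:w_i\not\equiv0\}\bigr).
\end{equation}
Let $a\ne0$, and let $s$ be the number of nonzero entries among $a_1,\ldots,a_{j-1}$. If $s=0$, every $w_i$ is nonzero. If $s\ge1$, then \eqref{eq:bern} gives
\[
\Prob(w_i\not\equiv0)\ge\tfrac12\bigl(1-|\E\,e(w_i/q)|\bigr)\ge c\min\{1,s\theta\}.
\]
The $w_i$ are independent, so \eqref{eq:coef} then has expectation at most $\exp(-cn\theta\min\{1,s\theta\})$.

The total variation distance from the uniform law is at most the sum of the absolute values of the nontrivial Fourier coefficients. Coupling one column at a time, we find that $\Gamma\bmod q$ is within distance
\begin{equation}\label{eq:tv}
mq\Bigl\{q^me^{-cn\theta}+\sum_{s\ge1}\bigl(mq\,e^{-cn\theta^2}\bigr)^s\Bigr\}
\end{equation}
of a uniform symmetric matrix over $\Z/q\Z$. Once $q$ is fixed, this is at most $\varepsilon/2$ if $C_\varepsilon$ is large.

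{\bf Step 2: Uniform symmetric matrices.} Let $\ell$ be an odd prime, and let $f\in\F_\ell[z]$ be monic and squarefree of degree $m$. We claim that exactly $|O_m(\F_\ell)|/2$ symmetric matrices have characteristic polynomial $f$, where $O_m$ is the orthogonal group of the standard form.

Let $M_0$ be multiplication by $z$ on $\mathcal R=\F_\ell[z]/(f)$, in a fixed basis. Each matrix with characteristic polynomial $f$ equals $gM_0g^{-1}$ for exactly $|\mathcal R^\times|$ invertible matrices $g$. It is symmetric if and only if $M_0$ is self-adjoint for the form $g^\top g$. The nondegenerate symmetric forms for which $M_0$ is self-adjoint are $(x,y)\mapsto\operatorname{Tr}(\beta xy)$ with $\beta\in\mathcal R^\times$. The determinant of such a form is a fixed nonzero multiple of the norm of $\beta$. The norm maps onto $\F_\ell^\times$, so exactly half of these forms have square determinant. Each of those equals $g^\top g$ for exactly $|O_m(\F_\ell)|$ matrices $g$, and the others do for none. This proves the claim.

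There are $\ell^m(1-1/\ell)$ monic squarefree polynomials of degree $m$. The order formulas for finite orthogonal groups give $|O_m(\F_\ell)|\ge\ell^{m(m-1)/2}$. Hence a uniform symmetric matrix has a squarefree characteristic polynomial with probability at least $1/3$. Given this event, the polynomial is uniform among squarefree polynomials.

{\bf Step 3: Irreducibility.} There are at most $\ell^j/j$ monic irreducible polynomials of degree $j$. So at most $\ell^m\prod_j(j^{k_j}k_j!)^{-1}$ squarefree polynomials have $k_j$ irreducible factors of degree $j$ for each $j$. The product is the probability that a uniform permutation of $[m]$ has cycle type $(k_j)$. The factorization type of a uniform squarefree polynomial is therefore within total variation distance $1/\ell$ of this cycle type.

\cite{ppr} prove that there is an absolute constant $\pi_0>0$ with the following property. With probability at least $\pi_0$, four independent uniform permutations of $[m]$ admit no $k\in\{1,\ldots,m-1\}$ such that each has an invariant set of size $k$.

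Let $q$ be a product of $4s$ distinct primes larger than $8/\pi_0$, grouped into $s$ quadruples. A uniform symmetric matrix modulo $q$ has independent uniform reductions modulo these primes. For each quadruple, with probability at least $3^{-4}\pi_0/2$, there is no $k\in\{1,\ldots,m-1\}$ for which all four characteristic polynomials have a divisor of degree $k$. A proper factor of $\chi$ over $\mathbb Q$ would supply such a $k$ for every quadruple. Thus $\chi$ is reducible with probability at most $(1-3^{-4}\pi_0/2)^s$ plus \eqref{eq:tv}. Choose $s$ to make the first term at most $\varepsilon/2$, and then choose $C_\varepsilon$.

{\bf Step 4: A lower bound for integer relations.} Suppose that $\chi$ is irreducible. Then $\Gamma$ has no proper nonzero rational invariant subspace. For nonzero $y\in\Z^m$, the integer matrix $[y,\Gamma y,\ldots,\Gamma^{m-1}y]$ is therefore nonsingular. In an orthonormal eigenbasis $v_1,\ldots,v_m$ with eigenvalues $\lambda_l\in[0,n^2]$, this says that
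\[
\prod_l|\langle y,v_l\rangle|\prod_{l<l'}|\lambda_l-\lambda_{l'}|\ge1 .
\]
Consequently, every right singular vector $v$ satisfies
\begin{equation}\label{eq:liouville}
|\langle y,v\rangle|\ge\|y\|^{-m}n^{-m^2},\qquad y\in\Z^m\setminus\{0\}.
\end{equation}

{\bf Step 5: Lattice reduction.} Let $(u,\sigma,v)$ be the released triple, so that $\langle x_i,v\rangle=\sigma u_i$. The lattice vector with $(y,y_0)=(x_i,1)$ has norm at most $\sqrt{m+1}+m+n+2\le6n$. For a lattice of rank $m+1$, the algorithm of \cite{lll} finds in polynomial time a nonzero vector at most $2^{m/2}$ times as long as the shortest one. The vector used by Algorithm~\ref{alg:lll} thus has norm at most $R_0=6n2^{m/2}$.

For this vector, put $y'=y-y_0x_i$. Then $\|y'\|\le2nR_0$ and
\[
|\langle y',v\rangle|=|\langle y,v\rangle-y_0\sigma u_i|\le(1+\sqrt m+n+2)R_02^{-b}\le5nR_02^{-b}.
\]
If $b\ge Cm^2\log n$, this contradicts \eqref{eq:liouville} unless $y'=0$. Hence $y=y_0x_i$. The lattice vector is nonzero, so $y_0\ne0$ and $\hat x_i=x_i$.
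\end{proof}

\end{document}
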